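# Tight Time and Memory Trade-off of KV Caches for Softmax Decoding of Tensor Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor attention with $p$ key streams attends to $n^p$ tuples of tokens, although only $O(nd)$ numbers describe them. Earlier work [Chen, Li, Liang, Shi, Song and Tian, 2025] compares two key-value (KV) caches for it, one holding the factors and one holding their products. We determine the time and memory trade-off over all caches, for decoders built from softmax heads. The cache may be any function of the context, and each head may choose which rows to read and score them by any function.

Consider a deterministic decoder of constant depth that has polylogarithmically many heads and polylogarithmic logits, and that tolerates inverse-polylogarithmic error in its head outputs. Let the rows have $n^{o(1)}$ bits, and let $(\log n)^{\omega(1)}\le d\le n^{o(1)}$. We prove unconditionally that the decoder evaluates $n^{p-o(1)}$ softmax terms per token in the worst case, unless its cache has $2^{d^{1-o(1)}}$ rows. Both thresholds are tight. We also determine the dependence on the row size, which gives the optimal curve between the two earlier caches.

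## 1 Introduction

A Transformer [VSP+17] generates text by attending, at every step, to a stored summary of its context. The size of this KV cache and the cost of reading it limit long-context inference. For standard attention with $d=\Omega(\log n)$, Haris and Onak [HO25] showed that the cache needs $\Omega(nd)$ bits.

Tensor attention [SHT23, AS24] lets a query attend to pairs or longer tuples of tokens, so one must also decide what to store. For pairs, Chen et al. [CLL+25] describe two options. The *four-cache* keeps two key matrices and two value matrices of $n$ rows each. The *two-cache* keeps their column-wise Kronecker products, which have $n^2$ rows and can be read by a standard attention head.

That work leaves the optimal trade-off open. Its running time statement compares two particular implementations. Its $\Omega(n^2d)$ memory bound [CLL+25, Theorem 4.2] is proved by inserting $n^2$ unrelated rows, which need not form a Kronecker product. On actual products the bound cannot hold for all algorithms, because the four-cache determines the two-cache. A lower bound above $nd$ must therefore use the way in which the cache is read. This leads to the following question:

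> *Can some other cache, perhaps a much larger one, let a stack of softmax layers reproduce tensor attention without scoring all the tuples?*

We answer it for decoders of small depth with bounded logits and precision. Our contributions are as follows:

- We define a model of softmax decoders over arbitrarily encoded caches (Definition 3.3). It allows synthetic or merged rows, hashed lookups, and arbitrary computation between layers.
- We prove that a decoder with $S$ rows of $s$ bits needs $(nd/(Ks\log S))^p$ softmax terms whenever $\log S\le d/K$ (Theorem 4.1). The factor $K$ is polylogarithmic for the decoders described in the abstract.
- We match this bound and obtain the trade-off curve (Theorem 4.2, Corollaries 4.3 and 4.4). Memory gives no polynomial speedup until the cache is essentially a table of all answers.
- For a single head we prove a memory bound that is tight up to a constant factor (Theorem 6.1). It holds at $d=\Theta(\log n)$ and allows randomization, exact arithmetic and unbounded logits. It gives a valid form of the $\Omega(n^2d)$ bound.

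**Roadmap.** Section 2 discusses earlier work, and Section 3 sets up the model. Section 4 states the trade-off. Section 5 develops the technical tools. Section 6 treats a single head, and Section 7 concludes. Appendix A proves the main theorem.

## 2 Related Work

**KV Cache Lower Bounds.** The bounds of [HO25, CFI+26, LAK26] measure how much of the context must be retained, so they cannot exceed the size of the context. Usami et al. [UHTM26] show that fusing several heads exactly into one exponential sum can require exponentially many terms. Haverbeck et al. [HAP+26] rule out truly sublinear decoding of standard attention after polynomial preprocessing, assuming the Strong Exponential Time Hypothesis (SETH). Their result covers all algorithms. Ours restricts the decoder, but it is unconditional and allows unlimited preprocessing.

**Higher-Order Attention.** Sanford, Hsu and Telgarsky [SHT23] separate one tensor attention layer from one standard layer. Alman and Song [AS24] and Chakrabarti, Pitassi and Alman [CPA26] give algorithms and conditional time bounds for higher-order attention. Chen, Peng and Wu [CPW24] prove width lower bounds for multi-layer decoders, for a task that one more layer solves. Our theorem concerns every possible cache, including caches that no small Transformer can compute.

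**Data Structures.** Our hard instance is a noisy version of searching a sumset. For the noiseless version, 3SUM-Indexing, the cell-probe bounds of [GGH+20, CL23] are at most logarithmic in the size of the universe. Lower bounds for near neighbor search appear in [AIP06, PTW10, ALRW17], and we take the use of hypercontractivity from the last two. The polynomial time bounds of [ALRW17] concern structures that store lists of input points.

Three further ideas in our proof have earlier sources. Counting how many tuples one bounded row can serve resembles the replication bounds for parallel joins [BKS13]. Restricting to inputs on which some row responds strongly resembles the treatment of NP oracles in [IW10]. Replacing an average by a few samples is Maurey's method [Pis81].

## 3 Preliminary

Section 3.1 fixes notation. Section 3.2 defines tensor attention, and Section 3.3 defines the decoders. Section 3.4 recalls the inequalities that we use.

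### 3.1 Notations

We write $[n]=\{1,\dots,n\}$ and assume $n\ge2$. The symbol $\log$ denotes the base-two logarithm, $\odot$ the entrywise product, and $\|\cdot\|$ the Euclidean norm. We write $x_+=\max\{x,0\}$.

Let $Q=\{\pm1\}^d$, and let $\mu$ be uniform on $Q$. For a measure $\nu$ and a function $g$, put $\nu(g)=\sum_x\nu(x)g(x)$. Norms $\|g\|_r$ of functions are taken under $\mu$.

Given $\gamma\in(0,1]$ and $k\in Q$, let $\mu_k$ be the law of $x\in Q$ with independent coordinates and $\mathbb E[x_i]=\gamma k_i$. The noise operator is $\mathsf T_\gamma g(k)=\mu_k(g)$.

### 3.2 Tensor Attention

**Definition 3.1 (Tensor Attention).** A *context* consists of keys $k_{i,a}\in Q$ and values $v_{i,a}\in Q$, for $i\in[p]$ and $a\in[n]$. For a tuple $\mathbf a\in[n]^p$, put
$$k_{\mathbf a}=k_{1,a_1}\odot\cdots\odot k_{p,a_p},\qquad v_{\mathbf a}=v_{1,a_1}\odot\cdots\odot v_{p,a_p}.$$
For a query $q\in[-1,1]^d$, define
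$$\mathsf{Attn}(q)=\frac{\sum_{\mathbf a}e^{\langle q,k_{\mathbf a}\rangle}v_{\mathbf a}}{\sum_{\mathbf a}e^{\langle q,k_{\mathbf a}\rangle}}.$$

The case $p=1$ is standard attention, and $p=2$ is the setting of [CLL+25]. Restricting the entries to signs only strengthens a lower bound. We restrict the queries as well.

**Definition 3.2 (Retrieval Query).** Let $\Lambda=\ln(100n^p)$. We call $q$ a *retrieval query with target* $\mathbf a$ if $\langle q,k_{\mathbf a}\rangle\in[3\Lambda,5\Lambda]$ and $|\langle q,k_{\mathbf b}\rangle|\le2\Lambda$ for every $\mathbf b\ne\mathbf a$.

On such a query the target receives at least $0.99$ of the attention. Hence $\|\mathsf{Attn}(q)-v_{\mathbf a}\|_\infty\le0.02$.

### 3.3 Softmax Decoders with KV Cache

**Definition 3.3 (Softmax Decoder).** A *softmax decoder* has the following parts.

- An arbitrary encoder maps the context, without seeing the query, to a cache of $S\ge2$ rows $f_1,\dots,f_S\in\{0,1\}^s$.
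- There are $L$ layers of $H$ heads. The *state* $z$ before a layer consists of the query and the vectors returned by all earlier layers.
- Each head $h$ has three arbitrary maps, defined on all states. The first is a read set $\mathcal R_h(z)\subseteq[S]$ with $1\le|\mathcal R_h(z)|\le R$. The second is a logit $\sigma_h(z,j,f_j)\in\mathbb R$. The third is a value $u_h(z,j,f_j)$ in the unit ball of a Euclidean space of any dimension. The *output* of the head is
$$\frac{\sum_{j\in\mathcal R_h(z)}e^{\sigma_h(z,j,f_j)}\,u_h(z,j,f_j)}{\sum_{j\in\mathcal R_h(z)}e^{\sigma_h(z,j,f_j)}}.$$
- An arbitrary map sends the final state to an answer in $\{\pm1\}$.

The memory is $Ss$ bits. We measure time by $R$, the number of softmax terms that a head may evaluate. All other computation is free.

**Definition 3.4 (Correctness).** Fix a tolerance $\tau\in(0,1]$ and a logit bound $\Delta\ge1$. A run is *legal* if each head returns a vector within distance $\tau$ of its output at the current state. The decoder is *correct* if the following hold for every context, every retrieval query and every legal run:

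- The largest logit of each head lies in $[-\Delta,\Delta]$.
- The answer is the first coordinate of $v_{\mathbf a}$, where $\mathbf a$ is the target.

A decoder has *fan-in* $b$ if its read sets consist of $b$-tuples of addresses, so that each term depends on $b$ rows. The default is $b=1$. The two-cache is read with fan-in $1$, and the four-cache with fan-in $2$.

### 3.4 Standard Inequalities

**Lemma 3.5 (Hypercontractivity, see [OD14, Chapter 9]).** For $g:Q\to\mathbb R$, $r\ge2$ and $\vartheta\in[0,1]$,
$$\|\mathsf T_{1/\sqrt{r-1}}\,g\|_r\le\|g\|_2\qquad\text{and}\qquad\|\mathsf T_{\sqrt\vartheta}\,g\|_2\le\|g\|_{1+\vartheta}.$$

**Lemma 3.6 (Bounded Differences [McD89]).** Let $X$ be a function of $m$ independent variables, and suppose that changing one variable changes $X$ by at most $a$. Then $\Pr[X\ge\mathbb E X+w]\le\exp(-2w^2/(ma^2))$ for all $w>0$.

## 4 Time and Memory Barriers for Multi-Layer Decoders

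Section 4.1 states the lower bound, and Section 4.2 gives matching decoders. Section 4.3 derives the trade-off. Section 4.4 discusses the hypotheses.

### 4.1 Lower Bound for Arbitrary Caches

**Theorem 4.1 (Main Result, Informal Version of Theorem A.1).** If the following conditions hold:

- Let a softmax decoder be correct, with $s\ge d$.
- Let $K=\big(2HL(\Delta+p\ln n)/\tau\big)^{CL}$ for a sufficiently large universal constant $C$.
- Let $\log S\le d/K$.

Then we have:
$$R\ \ge\ \Big(\frac{nd}{K\,s\log S}\Big)^p.$$

Shorter rows can be padded to $d$ bits. The proof uses random keys and queries that are weakly correlated with their target. It has two steps.

1. We reweight the uniform distribution on queries by a function of a few cache rows. Under the new distribution, those rows predict the output of every head.
2. We correlate the query with a random target. Each row is sensitive to few targets, so a head with few terms is unlikely to notice the change. The predictions stay valid, and the answer is nearly independent of the target.

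### 4.2 Matching Upper Bounds

**Theorem 4.2 (Tiling and Table Lookup).** If the following conditions hold:

- Let $L=H=1$, $\Delta=6\Lambda$ and $\tau=1/2$.

Then we have:

- For each $m\in[n]$ there is a correct decoder with $s=2pmd$ and $S,R=O(\lceil n/m\rceil^p)$.
- There is a correct decoder with $s=1$, $S=(2d+1)^d$ and $R=1$.

*Proof.* For the first decoder, split each stream into blocks of at most $m$ tokens. Store one row for each $p$-tuple of blocks. The logit of a row is the logarithm of its own softmax normalizer, and its value is the first coordinate of its own attention output. As in [DFE+22], the head then outputs $\mathsf{Attn}(q)_1$ exactly. On a retrieval query the largest logit lies in $[3\Lambda,6\Lambda]$, and an error of $1/2$ does not change the sign.

For the second decoder, round each coordinate of $q$ to a multiple of $1/d$. Every logit moves by at most $1/2$, so the target still has the largest logit. Store the answer for each rounded query. ∎

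### 4.3 The Trade-off Curve

**Corollary 4.3 (Time versus Memory).** If the following conditions hold:

- Let $p$ and the fan-in $b$ be constants, and let $(\log n)^{\omega(1)}\le d\le s\le n^{o(1)}$.
- Let $H,\Delta,1/\tau\le(\log n)^{O(1)}$ and $L=o(\log d/\log\log n)$.

Then we have:

- There is a threshold $S^*=2^{d^{1-o(1)}}$ such that every correct decoder with $S\le S^*$ satisfies $R\ge n^{p-o(1)}$ and $S\ge n^{p/b-o(1)}$.
- When $b$ divides $p$, time $R=n^p$ is achievable with $O(n^{p/b})$ rows of $2d$ bits.
- Time $R=1$ is achievable with $2^{d^{1+o(1)}}$ rows.

*Proof.* Regard each $b$-tuple of rows as one row. This gives a decoder of fan-in $1$ with $S^b$ rows of $bs$ bits. Here $K=d^{o(1)}$, so Theorem 4.1 applies with $S^*=2^{d/(bK)}$ and gives $R\ge n^{p-o(1)}$. A read set has at most $S^b$ elements, which gives the bound on $S$.

For the second claim, divide the streams into $b$ equal groups and store all products within each group. The third claim is Theorem 4.2. ∎

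In this range both caches of [CLL+25] have optimal time, and each has optimal memory for its fan-in, up to factors $n^{o(1)}$. Varying the row size connects them.

**Corollary 4.4 (Memory versus Row Size).** If the following conditions hold:

- Let $p$ and $L$ be constants, and let $H,\Delta,1/\tau\le(\log n)^{O(1)}$ with $\Delta\ge6\Lambda$ and $\tau\le1/2$.
- Let $d\ge(\log n)^{C'}$ for a sufficiently large constant $C'$, and let $2pd\le s\le2pnd$.

Then we have:

- The least memory of a correct decoder of fan-in $1$ is $s\,(nd/s)^p$ bits, up to factors $(\log n)^{O(1)}$.

*Proof.* For the lower bound we may assume $S\le n^p$ and $R\le S$. Then $K\log S$ is polylogarithmic, and Theorem 4.1 applies. The upper bound is Theorem 4.2 with $m=\lfloor s/(2pd)\rfloor$. ∎

For $p=2$ the curve is $n^2d^2/s$. It starts at the two-cache when $s=\Theta(d)$ and ends at the four-cache when $s=\Theta(nd)$.

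### 4.4 Scope of the Lower Bound

**Remark 4.5 (Tolerance and Heads).** Some tolerance is necessary. With $\tau=0$, one uniform head over $n$ rows can pack the entire context into a real number.

Some limit on the number of heads is also necessary, since a head that reads one row can return that row with tolerance $1/2$. For the same reason, every cell-probe structure with $L$ rounds of $H$ probes is a decoder with $R=1$. Extending Theorem 4.1 to $H$ far above $d$ would thus give a cell-probe bound above the query length, which is a known barrier [GGH+20].

**Remark 4.6 (Large Logits of Low Precision).** Suppose that $R\le n^p$ and that the logits have arbitrary size but lie in a fixed set of $P$ numbers. Let $G=\ln(8n^p/\tau)$, and shrink every gap between consecutive numbers that exceeds $G$ down to $G$.

The terms separated from the largest logit by a shrunken gap have total weight at most $\tau/8$, both before and after. So each output moves by at most $\tau/2$. Theorem 4.1 therefore applies with $\Delta=PG$ and tolerance $\tau/2$.

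**Remark 4.7 (What Is Not Covered).** The proof extends to randomized decoders that, with probability $2/3$, are correct on all retrieval queries at once. It does not cover a constant failure probability per query, which we handle only for one head (Section 6). It is also not a bound for general algorithms. Methods that share large intermediate results between terms, such as fast matrix multiplication [Val15], lie outside the model.

## 5 Main Technical Tools

Section 5.1 shows that a small set contains few product keys. Section 5.2 shows that a bounded test is sensitive to few keys. Section 5.3 combines these facts for one pass over the cache. Section 5.4 makes one layer predictable.

### 5.1 Product Keys in Small Sets

**Lemma 5.1.** If the following conditions hold:

- Let the vectors $k_{i,a}$ be independent and uniform in $Q$.
- Let $E_{e,\mathbf a}\subseteq Q$, for $e\in[N]$ and $\mathbf a\in[n]^p$, be fixed sets with $\mu(E_{e,\mathbf a})\le\eta\le n^{-2p}$.
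- Let $t\ge1$ be an integer.

Then we have:

- With probability at least $1-N\eta^{t/2}$, for every $e$ fewer than $t^p$ tuples satisfy $k_{\mathbf a}\in E_{e,\mathbf a}$.

*Proof.* Any $t^p$ tuples use at least $t$ different indices in some stream. So they contain $t$ tuples whose indices in that stream are distinct. Conditioning on the other streams shows that the keys of $t$ such tuples are independent and uniform. A union bound over $e$ and these $t$ tuples gives failure probability at most $Nn^{pt}\eta^t\le N\eta^{t/2}$. ∎

### 5.2 Bounded Tests under Weak Correlation

**Lemma 5.2.** If the following conditions hold:

- Let $B\ge1$, and let $\chi:Q\to[0,e^B]$ satisfy $\mu(\chi)=1$.
- Let $r\ge2$ and $B\gamma^2r\le1/2$.

Then we have:

- $\|\mathsf T_\gamma\chi-1\|_r\le2\sqrt{B\gamma^2r}$.

*Proof.* Put $\vartheta=\gamma^2(r-1)$. Then
$$\|\mathsf T_\gamma\chi-1\|_r^2\ \le\ \|\mathsf T_{\sqrt\vartheta}\chi\|_2^2-1\ \le\ \|\chi\|_{1+\vartheta}^2-1\ \le\ e^{2B\vartheta}-1\ \le\ 4B\vartheta,$$
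where the first two steps use Lemma 3.5 and $\mu(\chi)=1$, the third uses $\mu(\chi^{1+\vartheta})\le e^{B\vartheta}$, and the last uses $2B\vartheta\le1$. ∎

### 5.3 One Scan of the Cache

We abbreviate $\mu_{k_{\mathbf a}}$ to $\mu_{\mathbf a}$.

**Definition 5.3 (Scan).** A *scan* consists of a weight $g:Q\to[0,1]$, read sets $\mathcal R(x)\subseteq[S]$ of size at most $R$, and a term function $\varphi:Q\times[S]\times\{0,1\}^s\to[0,1]$. Its *sum* on a cache $f$ is
$$\Phi(x)=\sum_{j\in\mathcal R(x)}\varphi(x,j,f_j).$$
Given $\delta,\xi>0$, a tuple $\mathbf a$ is *regular* for the scan and the cache if some set $G\subseteq Q$ satisfies
$$\mu_{\mathbf a}(g)\le(1+\delta)\mu(g)+\xi,\tag{1}$$
$$\mu_{\mathbf a}(g\mathbf 1_G)\ge(1-2\delta)\mu(g)-\xi,\tag{2}$$
$$\mu_{\mathbf a}(g\mathbf 1_G\Phi)\le(1+\delta)\mu(g\Phi)+\xi.\tag{3}$$

In the next lemma the number of irregular tuples is proportional to $R$ rather than to $S$. This is what lets us handle very large caches.

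**Lemma 5.4 (Most Tuples Are Regular).** If the following conditions hold:

- Let $\delta\in(0,1/2]$, $\xi\in(0,1)$ and $B=\ln(2S/\xi)$, and let $t\ge1$ be an integer.
- Let $r\ge\max\{4p\log n,\ 2\log(2R/\delta)\}$ and $16B\gamma^2r\le\delta^2$.
- Let a family of $N$ scans be fixed, and then let the keys be drawn independently and uniformly.

Then we have:

- With probability at least $1-N(S2^s+2)2^{-rt/4}$, for every scan in the family and every cache, the fraction of irregular tuples is at most $6R(t/n)^p/\delta$.

*Proof.* For $\chi:Q\to[0,1]$, put
$$\Gamma_\chi(k)=\frac{\mu_k(\chi)+\xi/S}{\mu(\chi)+\xi/S},\qquad E(\chi)=\{k:|\Gamma_\chi(k)-1|>\delta\}.$$
Lemma 5.2, applied to the normalization of $\chi+\xi/S$, gives $\|\Gamma_\chi-1\|_r\le\delta/2$. Hence $\mu(E(\chi))\le2^{-r}$, and
$$|\mu_k(\chi)-\mu(\chi)|\le\delta\,(\mu(\chi)+\xi/S)\qquad\text{for }k\notin E(\chi).\tag{4}$$

**Exceptional sets.** Fix a scan, and put
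$$\bar g=\mu(g)+\xi,\qquad g_j(x)=g(x)\mathbf 1\{j\in\mathcal R(x)\},\qquad\alpha_j=\mu(g_j)+\xi/S.$$
Then $\sum_j\alpha_j\le R\bar g$. Define
$$X(k)=\sum_j\alpha_j\,(\Gamma_{g_j}(k)-2)_+.$$
Since $(\Gamma-2)_+\le|\Gamma-1|^r$, we have $\mu(X)\le2^{-r}R\bar g$. So the set $E_*=\{k:X(k)>\delta\bar g/2\}$ has measure at most $2^{-r}\cdot2R/\delta\le2^{-r/2}$.

Associate with the scan the sets $E_*$, $E(g)$, and $E_{j,\phi}=E(g_j\,\varphi(\cdot,j,\phi))$ for all $j\in[S]$ and $\phi\in\{0,1\}^s$. None of them depends on the keys. Apply Lemma 5.1 with $\eta=2^{-r/2}$ to the sets of all $N$ scans. With the stated probability, each set contains $k_{\mathbf a}$ for at most a fraction $\kappa=(t/n)^p$ of the tuples.

**Regularity.** Now fix any cache. Let $U(\mathbf a)=\{j:k_{\mathbf a}\in E_{j,f_j}\}$ be the set of rows that are sensitive to $\mathbf a$. The average of $\sum_{j\in U(\mathbf a)}\alpha_j$ over tuples is at most $\kappa R\bar g$. By Markov's inequality, all but a fraction $2\kappa+4\kappa R/\delta\le6\kappa R/\delta$ of the tuples satisfy
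$$k_{\mathbf a}\notin E_*\cup E(g)\qquad\text{and}\qquad\sum_{j\in U(\mathbf a)}\alpha_j\le\delta\bar g/4.$$

For such a tuple, let $G=\{x:\mathcal R(x)\cap U(\mathbf a)=\emptyset\}$. Then
$$\mu_{\mathbf a}(g\mathbf 1_{Q\setminus G})\le\sum_{j\in U(\mathbf a)}\alpha_j\Gamma_{g_j}(k_{\mathbf a})\le2\sum_{j\in U(\mathbf a)}\alpha_j+X(k_{\mathbf a})\le\delta\bar g.$$
Together with (4) for $\chi=g$, this proves (1) and (2).

On $G$, only rows outside $U(\mathbf a)$ contribute to $\Phi$. Summing (4) for $\chi=g_j\,\varphi(\cdot,j,f_j)$ over those rows proves (3). ∎

### 5.4 Pinning One Layer

A softmax output is a ratio of two sums, whereas Lemma 5.4 controls sums. The next lemma reweights the queries so that every normalizer is almost constant and every output is close to an average of a few values.

**Lemma 5.5 (Pinning).** If the following conditions hold:

- Let $\nu$ be a probability measure on $Q$, let $D,\lambda\ge1$, and let $\epsilon\in(0,1)$.
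- For $h\in[H]$ and $j\in[S]$, let $w_{h,j}:Q\to[0,1]$, and let $u_{h,j}$ map $Q$ to a Euclidean unit ball.
- Let $W_h=\sum_jw_{h,j}$ take values in $[e^{-D},e^D]$, and let $o_h=\sum_jw_{h,j}u_{h,j}/W_h$.

Then there are numbers $\overline W_h\in[e^{-D},e^D]$, positive integers $m_h$ with $|m|:=\sum_hm_h\le90H^2D\lambda/\epsilon^3$, and a random collection $J$ of lists $J_h\in[S]^{m_h}$ with the properties below. Put
$$\omega_J=\prod_h\prod_{j\in J_h}w_{h,j},\qquad\nu_J=\frac{\omega_J\,\nu}{\nu(\omega_J)},\qquad y_h=\frac1{m_h}\sum_{j\in J_h}u_{h,j}.$$
Let $F_J$ be the set of $x$ at which some head has $|\ln(W_h/\overline W_h)|>\epsilon$ or $\|o_h-y_h\|>\epsilon$. We have:

- $\mathbb E_J[\nu_J(F_J)]\le3He^{-\lambda}$.
- $\mathbb E_J[\nu_J]\le e^{2D|m|}\nu$ pointwise.
- Each outcome $J$ has probability at most $e^{D|m|}\nu(\omega_J)$.

*Proof.* **Normalizers.** For $m\in\mathbb R^H$, let $\psi(m)=\ln\nu(\prod_hW_h^{m_h})$. Let $\nu_m$ be the probability measure proportional to $\nu\prod_hW_h^{m_h}$. The function $\psi$ is convex, and $\partial_h\psi(m)=\nu_m(\ln W_h)\in[-D,D]$.

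Put $m_0=\lceil8\lambda/\epsilon^2\rceil$ and $M=\lceil4HD/\epsilon\rceil$. Choose the $m_h$ independently and uniformly from $\{m_0,3m_0,\dots,(2M-1)m_0\}$. With $e_h$ the $h$-th unit vector, consider the nonnegative increment
$$I_h=\partial_h\psi(m+m_0e_h)-\partial_h\psi(m-m_0e_h).$$
When the other coordinates are fixed, its $M$ possible values telescope to at most $2D$. So $\mathbb E\sum_hI_h\le2HD/M\le\epsilon/2$. Fix $m$ such that $I_h\le\epsilon/2$ for all $h$. Then $|m|\le2HMm_0\le90H^2D\lambda/\epsilon^3$.

Set $\ln\overline W_h=\partial_h\psi(m)$. By convexity,
$$\nu_m\big((W_h/\overline W_h)^{\pm m_0}\big)=\exp\big(\psi(m\pm m_0e_h)-\psi(m)\mp m_0\partial_h\psi(m)\big)\le e^{m_0\epsilon/2}.$$
By Markov's inequality, the event $|\ln(W_h/\overline W_h)|>\epsilon$ has $\nu_m$-probability at most $2e^{-m_0\epsilon/2}\le2e^{-\lambda}$.

**Outputs.** Draw $x\sim\nu_m$. Then draw all entries of the lists independently, where an entry of $J_h$ equals $j$ with probability $w_{h,j}(x)/W_h(x)$.

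Given $x$, we have $\mathbb E\|y_h-o_h\|\le m_h^{-1/2}\le\epsilon/2$. Changing one entry moves $y_h$ by at most $2/m_h$. Lemma 3.6 bounds the probability of $\|y_h-o_h\|>\epsilon$ by $e^{-m_h\epsilon^2/8}\le e^{-\lambda}$.

The pair $(x,J)$ has probability $\nu(x)\omega_J(x)e^{-\psi(m)}$, because the powers of $W_h$ cancel. So the law of $x$ given $J$ is $\nu_J$, and the first claim follows from a union bound. The other two follow from $\mathbb E_J[\nu_J]=\nu_m$ and $e^{-D|m|}\le\prod_hW_h^{m_h}\le e^{D|m|}$. ∎

## 6 Space Complexity of One Head for $d=\Omega(\log n)$

When one head must return the whole attention vector, Lemma 5.1 alone gives a sharp bound.

**Theorem 6.1 (Memory Lower Bound for One Head).** If the following conditions hold:

- Let $s\ge d\ge100\Lambda$, and let a randomized encoder store $S$ rows of $s$ bits.
- Let the answer to $q$ be a convex combination, with arbitrary weights, of vectors $u(q,j,f_j)\in[-1,1]^d$. The map $u$ may depend on the random seed.
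- For each context and each retrieval query, let the answer be within $1/4$ of $\mathsf{Attn}(q)$ in $\ell_\infty$ with probability at least $2/3$.

Then we have:

- $S\ge\frac12\big(nd/(65s)\big)^p$. For $p=2$ and $s=\Theta(d)$, the cache has $\Omega(n^2d)$ bits.

*Proof.* We may assume $S\le n^p\le2^s$. For random keys and $\mathbf a\ne\mathbf b$, the vector $k_{\mathbf a}\odot k_{\mathbf b}$ is uniform. By Lemma 3.6, with probability at least $1-2n^{2p}e^{-d/32}>0$,
$$|\langle k_{\mathbf a},k_{\mathbf b}\rangle|\le d/4\qquad\text{for all }\mathbf a\ne\mathbf b.\tag{5}$$
Fix such keys. Then $q_{\mathbf a}=(4\Lambda/d)k_{\mathbf a}$ is a retrieval query with target $\mathbf a$.

Fix the seed and draw the values uniformly. An accurate answer to $q_{\mathbf a}$ has inner product at least $d/2$ with $v_{\mathbf a}$. By convexity, some row $j$ then satisfies $v_{\mathbf a}\in E_{(j,f_j),\mathbf a}$, where
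$$E_{(j,\phi),\mathbf a}=\{v\in Q:\langle u(q_{\mathbf a},j,\phi),v\rangle\ge d/2\}.$$
These sets have measure at most $\eta=e^{-d/8}$ by Lemma 3.6.

Apply Lemma 5.1 to the values, with $N\le4^s$ and $t=\lceil64s/d\rceil$. Except with probability $4^se^{-4s}\le0.1$, each row serves fewer than $t^p$ targets. Averaging over the seed, the values and the target gives $2/3\le0.1+S(t/n)^p$. The claim follows from $t\le65s/d$. ∎

For constant $p$ and $2pd\le s\le2pnd$, the tiling of Theorem 4.2 with vector values matches this bound up to a constant factor.

## 7 Conclusion

For softmax decoders of small depth with bounded logits and precision, we have determined how the cost of tensor attention depends on the KV cache. With small rows, such a decoder scores $n^{p-o(1)}$ terms per token until its cache has $2^{d^{1-o(1)}}$ rows. With rows of $s$ bits read one at a time, its least memory is $s(nd/s)^p$ up to polylogarithmic factors.

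Two questions remain open. The first is whether the loss $K$ can be made polynomial in the depth. The second is whether the multi-layer bound holds with a constant failure probability per query.

# Appendix

## A Time and Memory Lower Bound

Section A.1 states the formal theorem. Section A.2 simulates a run from a few rows, and Section A.3 chooses the context. Section A.4 pins all layers. Section A.5 plants a target, and Section A.6 finishes the proof.

### A.1 Formal Statement

**Theorem A.1 (Formal Version of Theorem 4.1).** If the following conditions hold:

- Let a softmax decoder be correct, with $s\ge d$.
- Let $\epsilon=\tau/(1000HL)$, $D=2\Delta+\ln(4n^p/\tau)$, $A=200H^2D^2/\epsilon^3$ and $c=A^{L+1}$.
- Let $\log S\le d/c^5$.

Then we have:
$$R\ \ge\ \Big(\frac{nd}{c^5s\log S}\Big)^p.$$

Since $D\le4(\Delta+p\ln n)/\tau$, we have $c^5\le K$ for a suitable constant $C$. So this statement implies Theorem 4.1.

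Assume for a contradiction that $R$ is below the bound. In particular, $R\le n^p$. We use the parameters
$$\delta=\epsilon^2,\quad\xi=(eS)^{-3c},\quad\gamma^2=\frac{64c}{d},\quad\beta=\frac{4\Lambda}{\gamma d},\quad r=\frac{d}{c^3\log S},\quad t=\Big\lceil\frac{16cs}{r}\Big\rceil.$$
The numerical estimates below follow from
$$c\ge A^2\ge40000D^4\epsilon^{-6},\qquad D\ge\max\{2,\ p\ln n\},\qquad d\ge c^5.$$
For example, $\gamma,\beta\le1$ and $r\ge c^2$. All our queries have the form $q=\beta x$ with $x\in Q$.

### A.2 Simulated Runs

**Clipping.** Clip each logit to the interval $[\Delta-D,\Delta]$, and call the result $\widetilde\sigma_h$. Give row $j$ the weight $e^{\widetilde\sigma_h-\Delta}$ if it is read, and weight $0$ otherwise. At every state the weights lie in $[0,1]$, and their sum lies in $[e^{-D},e^D]$.

Suppose that the largest original logit lies in $[-\Delta,\Delta]$. Then the original normalizer is at least $e^{-\Delta}$. Clipping only raises terms, and it adds at most $Re^{\Delta-D}\le\tau e^{-\Delta}/4$ to the normalizer. So it moves the output by at most $\tau/2$.

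**Pins.** A *pin* assigns to each head $h$ a nonempty list $J_h$ of pairs $(j,\phi)\in[S]\times\{0,1\}^s$. It defines a *simulated run* on each query $\beta x$, layer by layer. In this run a head at state $z$ returns
$$y_h(x)=\frac1{|J_h|}\sum_{(j,\phi)\in J_h}u_h(z,j,\phi).$$
At the simulated state, write $\mathcal R_h(x)$ for the read set. Write $w_h(x,j,\phi)$ and $u_h(x,j,\phi)$ for the clipped weight and the value of row $j$ with content $\phi$. Let $\Psi(x)$ be the answer of the simulated run, and put
$$\omega(x)=\prod_h\prod_{(j,\phi)\in J_h}w_h(x,j,\phi).$$
All these functions depend only on the decoder and the pin.

**Scans.** We attach three kinds of scans to a pin.

- For each head $h$, the scan $\Sigma_h$ has weight $\omega$, read sets $\mathcal R_h$ and term function $w_h$.
- For each head $h$ and pair $(j,\phi)$, the scan $\Sigma_{h,j,\phi}$ has weight $\omega\cdot w_h(\cdot,j,\phi)$, read sets $\mathcal R_h$ and term function
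$$\varphi(x,j',\phi')=\tfrac18\,w_h(x,j',\phi')\,\big(4+\langle u_h(x,j,\phi)-y_h(x),\ u_h(x,j',\phi')-y_h(x)\rangle\big).$$
This lies in $[0,1]$, because both vectors in the inner product have norm at most $2$.
- For each sign $\varsigma$, the scan $\Sigma^\varsigma$ has weight $\omega\cdot\mathbf 1\{\Psi=\varsigma\}$ and empty read sets.

### A.3 The Hard Context

Let $v_{1,a}=(-1)^a\mathbf 1_d$, and let all other values be $\mathbf 1_d$. Each sign is then the correct answer for at least a third of the targets. Draw the keys uniformly.

Consider the scans attached to all pins of total length at most $c-3$. Put $P=2HLS2^s\le2^{3s}$. There are at most $P^{c-3}$ such pins, and each has at most $P^2$ scans. So the number $N$ of scans satisfies $N(S2^s+2)\le P^c\le2^{3cs}$.

We check the hypotheses of Lemma 5.4. The lower bounds on $r$ follow from $r\ge c^2$. Also $B=\ln(2S/\xi)\le8c\log S$, so
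$$16B\gamma^2r\le8192/c\le\delta^2.$$
The conclusion of the lemma fails with probability at most $2^{3cs-rt/4}\le1/4$. Property (5) fails with probability at most $2n^{2p}e^{-d/32}\le1/4$. Fix keys for which both hold, and let $f$ be the cache of this context.

Since $t\le17c^4s\log S/d$, our assumption on $R$ gives $R(t/n)^p\le17/c$. Thus, for each of the scans, the fraction of irregular tuples is at most
$$\theta:=\frac{102}{c\,\delta}.\tag{6}$$

Let $\mathrm{Bad}_{\mathbf a}$ be the set of $x$ for which $\beta x$ is not a retrieval query with target $\mathbf a$. Under $\mu_{\mathbf a}$, the inner product $\langle x,k_{\mathbf b}\rangle$ has mean $\gamma\langle k_{\mathbf a},k_{\mathbf b}\rangle$. If all these inner products are within $\gamma d/4$ of their means, then (5) shows that $x\notin\mathrm{Bad}_{\mathbf a}$. By Lemma 3.6,
$$\mu_{\mathbf a}(\mathrm{Bad}_{\mathbf a})\le2n^pe^{-\gamma^2d/32}=2n^pe^{-2c}.\tag{7}$$

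### A.4 Pinning All Layers

From now on, pins use only pairs $(j,f_j)$ from the actual cache. For such a pin, write
$$w_{h,j}=w_h(\cdot,j,f_j),\quad u_{h,j}=u_h(\cdot,j,f_j),\quad W_h=\sum_jw_{h,j},\quad o_h=\frac{\sum_jw_{h,j}u_{h,j}}{W_h}.$$
So $o_h$ is the clipped output of head $h$ at the simulated state. When $\mu(\omega)>0$, define
$$\nu=\frac{\omega\,\mu}{\mu(\omega)},\qquad\nu_{\mathbf a}=\frac{\omega\,\mu_{\mathbf a}}{\mu(\omega)}.$$
The measure $\nu$ has total mass one, while $\nu_{\mathbf a}$ need not.

**Lemma A.2.** There are a pin of total length at most $c-3$ and numbers $\overline W_h\in[e^{-D},e^D]$ such that:

- **(a)** $\mu(\omega)\ge(eS)^{-c}$.
- **(b)** Outside a set $F$ with $\nu(F)\le12HLe^{-A}$, every head satisfies $|\ln(W_h/\overline W_h)|\le\epsilon$ and $\|o_h-y_h\|\le\epsilon$.
- **(c)** The average of $\nu_{\mathbf a}(\mathrm{Bad}_{\mathbf a})$ over all tuples is at most $10^{-4}$.

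*Proof.* Put $\lambda_\ell=A^{L+1-\ell}$, so that $\lambda_0=c$ and $\lambda_L=A$. We build a random pin one layer at a time, starting from $\nu_0=\mu$.

Once the lists of the layers before $\ell$ are chosen, the functions $w_{h,j}$ and $u_{h,j}$ of layer $\ell$ are determined. Apply Lemma 5.5 to them, with the measure $\nu_{\ell-1}$ and with $\lambda=\lambda_\ell$. Draw the lists of layer $\ell$ as in that lemma, and call the resulting measure and failure set $\nu_\ell$ and $F_\ell$. At the end, $\nu_L=\nu$.

The length $|m|$ used in layer $\ell$ satisfies
$$2D|m|\le(A-1)\lambda_\ell=\lambda_{\ell-1}-\lambda_\ell.$$
Hence the total length is at most $c/(2D)\le c-3$. Iterating the second claim of Lemma 5.5 gives, for $0\le\ell\le L$,
$$\mathbb E[\nu_L\mid\text{lists of layers }1,\dots,\ell]\ \le\ e^{\lambda_\ell-A}\,\nu_\ell.\tag{8}$$
We show that each of (a), (b) and (c) fails with probability at most $1/4$.

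For (a), the third claim of Lemma 5.5 shows that each pin is drawn with probability at most $e^{c/2}\mu(\omega)$. The list lengths of a layer are determined by the earlier lists, so at most $S^{c/2}$ pins can occur. Thus (a) fails with probability at most $(eS)^{-c/2}\le1/4$.

For (b), let $F=\bigcup_\ell F_\ell$. The first claim of Lemma 5.5 and (8) give
$$\mathbb E[\nu_L(F_\ell)]\le e^{\lambda_\ell-A}\cdot3He^{-\lambda_\ell}=3He^{-A}.$$
Sum over $\ell$ and apply Markov's inequality.

For (c), taking $\ell=0$ in (8) gives $\mathbb E[\omega/\mu(\omega)]\le e^c$ pointwise. By (7), the expectation of the average in (c) is at most $2n^pe^{-c}\le10^{-4}/4$. Apply Markov's inequality again. ∎

Fix this pin. For each head $h$, put
$$\rho_{h,j}=\frac{w_{h,j}}{\overline W_h},\qquad Z_h=\sum_j\rho_{h,j},\qquad Y_h=\sum_j\rho_{h,j}(u_{h,j}-y_h)=Z_h(o_h-y_h).$$
Outside $F$, both $|Z_h-1|$ and $\|Y_h\|$ are at most $1.01\epsilon$. Everywhere, $Z_h\le e^{2D}$ and $\|Y_h\|\le2Z_h$. Therefore
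$$\nu\big(4(Z_h-1)^2+\|Y_h\|^2\big)\le5.2\epsilon^2+96HL\,e^{4D-A}\le6\epsilon^2.\tag{9}$$
It follows that $|\nu(Z_h)-1|\le2\epsilon$ and $\nu(4Z_h^2+\|Y_h\|^2)\le5$.

### A.5 Planting a Target

Choose a sign $\varsigma$ with $\nu(\Psi=\varsigma)\le1/2$. Call row $j$ *safe* for $(h,\mathbf a)$ if $\mathbf a$ is regular for $\Sigma_{h,j,f_j}$.

**Lemma A.3.** There is a tuple $\mathbf a$ such that:

- **(i)** $\mathbf a$ is regular for $\Sigma^\varsigma$ and for every $\Sigma_h$.
- **(ii)** For every head $h$, the sum of $\nu(\rho_{h,j})$ over the unsafe rows $j$ is at most $\delta$.
- **(iii)** $\nu_{\mathbf a}(\mathrm{Bad}_{\mathbf a})\le0.01$.
- **(iv)** The first coordinate of $v_{\mathbf a}$ is $\varsigma$.

*Proof.* Draw $\mathbf a$ uniformly. By (6), condition (i) fails with probability at most $(HL+1)\theta$. For each head, the sum in (ii) has expectation at most $\theta\,\nu(Z_h)\le2\theta$. So (ii) fails with probability at most $2HL\theta/\delta$. These two probabilities add up to at most
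$$\frac{4HL\theta}{\delta}=\frac{408HL}{c\,\epsilon^4}\le0.01.$$
Condition (iii) fails with probability at most $0.01$ by Lemma A.2(c). Condition (iv) holds with probability at least $1/3$. ∎

Fix this tuple. We next show that the simulated outputs remain accurate when the query is correlated with it.

**Lemma A.4.** We have $\nu_{\mathbf a}(Q)\ge1-3\delta$, and every head satisfies $\nu_{\mathbf a}(\|o_h-y_h\|)\le40\epsilon$.

*Proof.* Fix $h$ and drop it from the notation. We divide (1)–(3) by $\mu(\omega)$ and by powers of $\overline W$, and we sum them over at most $S$ rows. By Lemma A.2(a), the additive terms in each resulting inequality total at most
$$8Se^{2D}\xi/\mu(\omega)\le8e^{2D-2c}\le\delta.$$

**Step 1: the full sum.** Let $G_0$ witness regularity for $\Sigma_h$. Then (1)–(3) give
$$\nu_{\mathbf a}(Q)\le1+2\delta,\qquad\nu_{\mathbf a}(G_0)\ge1-3\delta,\qquad\nu_{\mathbf a}(\mathbf 1_{G_0}Z)\le(1+\delta)\nu(Z)+\delta\le1+3\epsilon.\tag{10}$$
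This proves the first claim. It also shows that $\nu_{\mathbf a}(Q\setminus G_0)\le5\delta$.

**Step 2: a trimmed sum.** For a safe row $j$, let $G_j$ witness regularity for $\Sigma_{h,j,f_j}$, and put $\rho'_j=\rho_j\mathbf 1_{G_j}$. For an unsafe row, put $\rho'_j=0$. Define
$$Z'=\sum_j\rho'_j,\qquad Y'=\sum_j\rho'_j(u_j-y).$$
Summing (2) over the safe rows and using Lemma A.3(ii) gives
$$\nu_{\mathbf a}(Z')\ge(1-2\delta)(\nu(Z)-\delta)-\delta\ge\nu(Z)-6\delta.\tag{11}$$

Put $C_{jj'}=4+\langle u_j-y,u_{j'}-y\rangle\ge0$. Then
$$\begin{aligned}
\nu_{\mathbf a}\big(4Z'^2+\|Y'\|^2\big)&=\sum_{j,j'}\nu_{\mathbf a}(\rho'_j\rho'_{j'}C_{jj'})\\
&\le\sum_{j\text{ safe}}\nu_{\mathbf a}\Big(\rho_j\mathbf 1_{G_j}\sum_{j'}\rho_{j'}C_{jj'}\Big)\\
&\le(1+\delta)\,\nu\big(4Z^2+\|Y\|^2\big)+\delta\\
&\le\nu\big(4Z^2+\|Y\|^2\big)+6\delta,
\end{aligned}\tag{12}$$
where the first step expands the squares, the second uses $0\le\rho'_{j'}\le\rho_{j'}$, the third uses (3), and the last uses $\nu(4Z^2+\|Y\|^2)\le5$.

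Expanding $(Z'-1)^2$ and combining (9)–(12), we get
$$\nu_{\mathbf a}\big(4(Z'-1)^2+\|Y'\|^2\big)\le6\epsilon^2+(6+48+8)\delta=68\epsilon^2.$$
By the Cauchy–Schwarz inequality and $\nu_{\mathbf a}(Q)\le1+2\delta$,
$$\nu_{\mathbf a}(|Z'-1|)\le5\epsilon,\qquad\nu_{\mathbf a}(\|Y'\|)\le9\epsilon.\tag{13}$$

**Step 3: restoring the trimmed terms.** We have $Z\ge Z'$ pointwise. By (10) and (13),
$$\nu_{\mathbf a}\big(\mathbf 1_{G_0}(Z-Z')\big)\le(1+3\epsilon)-(1-3\delta-5\epsilon)\le9\epsilon.$$
Since $Y=Z(o-y)$, $\|o-y\|\le2$ and $\|u_j-y\|\le2$, we also have pointwise
$$\|o-y\|\le\|Y\|+2(1-Z)_+\le\|Y'\|+2(Z-Z')+2|Z'-1|.$$
Use this bound on $G_0$, and use $\|o-y\|\le2$ elsewhere. This gives
$$\nu_{\mathbf a}(\|o-y\|)\le9\epsilon+18\epsilon+10\epsilon+10\delta\le40\epsilon.\qquad∎$$

### A.6 Proof of Theorem A.1

Let $\mathcal G$ be the set of $x\notin\mathrm{Bad}_{\mathbf a}$ at which every head satisfies $\|o_h-y_h\|\le\tau/2$. Lemma A.3(iii), Lemma A.4 and Markov's inequality give
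$$\nu_{\mathbf a}(\mathcal G)\ge1-3\delta-0.01-HL\cdot\frac{80\epsilon}{\tau}>0.9.$$

For $x\in\mathcal G$, the query $\beta x$ is a retrieval query with target $\mathbf a$. We claim that its simulated run is legal, and we argue by induction on the layer.

Suppose that the run is legal before layer $\ell$. It extends to a complete legal run by returning exact outputs. So the largest logit of each head in layer $\ell$ lies in $[-\Delta,\Delta]$. By Section A.2, the true output of such a head is within $\tau/2$ of $o_h(x)$, and hence within $\tau$ of $y_h(x)$. This proves the claim.

Correctness and Lemma A.3(iv) now give $\Psi=\varsigma$ on $\mathcal G$. Thus $\nu_{\mathbf a}(\Psi=\varsigma)>0.9$. However, $\mathbf a$ is regular for $\Sigma^\varsigma$, so (1) and the choice of $\varsigma$ give
$$\nu_{\mathbf a}(\Psi=\varsigma)\le\frac{1+\delta}{2}+\delta<0.6.$$
This contradiction proves the theorem. ∎
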